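# Locally Private Heavy Hitters With a Model That Only the Server Knows

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ users each hold an $\ell$-bit string, finding the frequent strings under $\varepsilon$-local differential privacy incurs worst-case error $\Theta(\sqrt{n\ell}/\varepsilon)$. Often, however, the server has a probabilistic model under which the strings of interest have description length $H\ll\ell$. We ask how much it gains when the protocol is non-interactive, the users never see the model, and the server may query the model polynomially many times as a black box.

We determine the optimal error up to constant factors, for public-coin protocols with $\varepsilon<1$, inverse-polynomial failure probability, and $H$ at least polylogarithmic in $n\ell$. All errors are capped at $n$. If the model only predicts from left to right, it gives no gain in the worst case. If it can fill in arbitrary missing bits, the optimal error is $\Theta(\sqrt{nH\log(2\ell/H)}/\varepsilon)$. Our protocol uses one bit per user, $\tilde O(n)$ server time, $\tilde O(\sqrt n)$ server memory, and no error-correcting codes; here $\tilde O$ hides polynomials in $\ell$ and $\log n$. When $\log^2\ell$ is small compared with $\log n$, a second protocol adapts to the description length of every string at once.

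## 1 Introduction

A server wishes to discover the popular URLs, phrases or crash reports of its users, who do not trust it. There are $n$ users, each holding a string from $\mathcal D=\{0,1\}^\ell$, a domain of size $d=2^\ell$. We write $f[v]$ for the number of users holding $v$. Each user sends one randomized report.

**Definition 1.1 ($\varepsilon$-LDP).** A randomizer $\mathcal A$ is $\varepsilon$-locally differentially private if $\Pr[\mathcal A(v)\in E]\le e^\varepsilon\Pr[\mathcal A(v')\in E]$ for all $v,v'\in\mathcal D$ and all events $E$. This must hold for every value of the public randomness.

The worst case of this problem is settled. Bun, Nelson and Stemmer (2019), building on Bassily and Smith (2015) and Bassily et al. (2017), showed that the optimal error at failure probability $\beta$ is $\Theta(\sqrt{n\log(d/\beta)}/\varepsilon)$. Wu and Wirth (2022) attained it for inverse-polynomial $\beta$ using only sketching and hierarchical search.

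These protocols pay for every bit of a string, however predictable that bit is. Users could compress their strings if they had a good model. But the model may be too large to distribute, proprietary, or chosen after the reports are collected.

**Definition 1.2 (Model).** A model is a distribution $\pi$ on $\mathcal D$. The *description length* of $v$ is $H_\pi(v)=\log(1/\pi(v))$. A *masked query* is a pattern $z\in\{0,1,*\}^\ell$, and its answer $\pi(z)$ is the probability of the strings matching $z$. A *prefix query* is a masked query whose specified positions form an initial segment.

Prefix queries describe next-symbol predictors. Masked queries describe models that can fill in blanks. They take polynomial time for hidden Markov models, mixtures of product distributions and determinantal processes, for example.

**Definition 1.3 (Model-oblivious succinct histogram).** A non-interactive protocol is *model-oblivious* if its reports do not depend on $\pi$. The server receives the reports, queries $\pi$, and outputs $O(n/\lambda)$ (string, estimate) pairs. The protocol has *error $\lambda$ at budget $H$* if, with probability at least $1-\beta$:

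1. every $v$ with $H_\pi(v)\le H$ and $f[v]\ge\lambda$ is listed;
2. every listed estimate is within $\lambda$ of the true frequency.

This must hold for every model and dataset fixed independently of the protocol's randomness.

At most $2^H$ strings have description length at most $H$. Trying all of them in a frequency oracle gives error $O(\sqrt{n(H+\log(1/\beta))}/\varepsilon)$, which is optimal by the known lower bound for domains of size $2^H$. That search is exponential in $H$.

> **Research Question:** Can an efficient server replace the length of a string by its description length, under a model that the users have never seen?

### 1.1 Our Contributions

The answer depends on the queries the model supports.

1. **Masked queries suffice.** PriorHeavy (Corollary 3.2) replaces $\ell$ by $H\log(2\ell/H)$, plus a polylogarithmic term. It works for every model.
2. **The budget need not be known.** If $\log n\ge32\log^2(2\ell)$, SweepHeavy (Theorem 4.1) replaces $\ell$ by $H_\pi(v)\log(2\ell)$, plus a polylogarithmic term, for all $v$ simultaneously.
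3. **The logarithm is necessary, and prefix queries do not help.** Theorems 5.1 and 5.2 prove this for $H\ge C\log\ell$. They allow $2^{\Omega(H)}$ queries, exact answers and unlimited computation.

| Access to the model | Optimal error | Upper bound | Lower bound |
|---|---|---|---|
| Polynomially many prefix queries | $\Theta(\sqrt{n\ell}/\varepsilon)$ | known | Theorem 5.1 |
| Polynomially many masked queries | $\Theta(\sqrt{nH\log(2\ell/H)}/\varepsilon)$ | Corollary 3.2 | Theorem 5.2 |
| Unlimited queries | $\Theta(\sqrt{nH}/\varepsilon)$ | known | known |

*Table 1: Error of model-oblivious protocols, capped at $n$, for $\varepsilon<1$, $\beta=n^{-c}$ and $C\log^2(2\ell)\log(n\ell)\le H\le\ell$.*

We have not optimized the constants or the polynomial dependence on $\ell$. The lower bounds concern black-box access, so they do not rule out better decoders for particular explicit models.

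## 2 Preliminaries

Logarithms are base 2, $\varepsilon\in(0,1)$, and $c$ is an arbitrary fixed positive integer on which other constants may depend. The notation $\tilde O$ hides polynomials in $\log n$ and $\ell=\log d$. Model queries and arithmetic on their answers have unit cost.

In Sections 3 and 4, $\ell$ and $H$ are powers of two. Padding with zeros and rounding $H$ up change the error bounds only by constant factors. We also take $n$ larger than a constant, since otherwise the bounds are vacuous.

### 2.1 Private Subroutines

**Fact 2.1 (HRR; Nguyên et al., 2016; Cormode et al., 2019).** For $N$ users with elements in $[m]$, Hadamard randomized response is an $\varepsilon$-LDP protocol with one-bit reports. It gives an unbiased estimate of each frequency, with variance $O(N/\varepsilon^2)$. The server computes all the estimates in $\tilde O(N+m)$ time and $\tilde O(m)$ memory.

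**Fact 2.2 (HadaHeavy; Wu and Wirth, 2022, Theorem 4.1).** On a domain of size $D\ge n$, there is a non-interactive $\varepsilon$-LDP protocol with one-bit reports and the following guarantee for some $\lambda'\in\Theta(\sqrt{n\log D}/\varepsilon)$. With probability $1-n^{-c}$, it lists $O(n/\lambda')$ elements, including all those of frequency at least $\lambda'$, with estimates accurate to $\lambda'$. Up to polylogarithmic factors in $D$, the server takes time $n$ and memory $\sqrt n$, and each user takes constant time.

### 2.2 Probabilistic Tools

**Fact 2.3.** Take finitely many numbers in $[0,\Lambda]$. Let $Z$ be the sum of a random subset, chosen either by independent inclusion or uniformly among subsets of a fixed size. Then $\Pr[Z>2\,\mathbb EZ+x]\le e^{-x/\Lambda}$.

Indeed, $e^y\le1+2y$ on $[0,1]$ gives $\mathbb Ee^{Z/\Lambda}\le e^{2\mathbb EZ/\Lambda}$ for independent sampling. Theorem 4 of Hoeffding (1963) extends this to sampling without replacement.

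**Fact 2.4 (Haussler and Welzl, 1987).** For a family of subsets of a finite probability space with VC dimension $D$, some $O((D/\delta)\log(D/\delta))$ points meet every member of measure greater than $\delta$.

## 3 Fingerprints

We shrink the domain with a map that is computed without the model and inverted with it. The reduction does not involve privacy, so it can precede any heavy-hitters algorithm.

**Theorem 3.1 (Fingerprinting Framework).** Let $1\le H\le\ell$ and $\Lambda=\log(2\ell/H)$, and let $b\ge128\log(2\ell)$ be an integer. There is a random map $\phi:\mathcal D\to\{0,1\}^m$, with
$$m\in O\big(\Lambda(H+\Lambda^2b)\big),$$
that is sampled and evaluated in time $\mathrm{poly}(\ell,b)$ without the model. There is also a decoder that makes at most $\ell^2$ masked queries and takes time $2^b\,\mathrm{poly}(\ell,b)$. For every model $\pi$ and all strings $v\ne v'$, except with probability $O(2^{-cb})$:

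1. on input $\phi(v)$, the decoder returns $v$ or reports failure;
2. it returns $v$ if $H_\pi(v)\le H$;
3. $\phi(v)\ne\phi(v')$.

**Corollary 3.2 (Algorithm PriorHeavy).** For $1\le H\le\ell$ and $\beta=n^{-c}$, there is a model-oblivious $\varepsilon$-LDP protocol whose error at budget $H$ is
$$O\Big(\frac1\varepsilon\sqrt{n\Lambda\big(H+\Lambda^2\log(n\ell)\big)}\Big),\qquad\Lambda=\log(2\ell/H).$$
Each user takes $\tilde O(1)$ time and reports one bit. The server uses $\tilde O(n)$ time, $\tilde O(\sqrt n)$ memory and $O(\ell^2\sqrt n)$ masked queries.

*Proof.* Take $b=\lceil\max\{128\log(2\ell),\frac12\log n\}\rceil$, and apply Theorem 3.1 with $2c+6$ in place of $c$. With probability $1-O(n^{-c-1})$, its conclusions hold for all held strings and all pairs of them.

Run HadaHeavy on the fingerprints, with failure probability $n^{-c-1}$. Its error is $\lambda'\in O(\sqrt{nm}/\varepsilon)$. Keep the entries whose estimate exceeds $\lambda'$. Each is the fingerprint of exactly one held string, and every string of frequency at least $3\lambda'$ is represented. Decode these $O(\sqrt n)$ entries, in time $\tilde O(\sqrt n)$ each, and output the successes. The error is at most $3\lambda'$. ∎

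### 3.1 A General Framework

Read from left to right, a string may carry all its information in one short segment whose location the user does not know. A random reading order spreads that information out. What remains unknown is the scale at which it appears, and there are only $\Lambda$ scales.

**Blocks.** Let $h\le\ell$ be a power of two, and put $\Lambda=\log(2\ell/h)$. In this section $h=H$; Section 4 uses $h=1$. Draw a uniformly random ordering $\sigma(1),\dots,\sigma(\ell)$ of the positions. Block $B_0$ consists of the first $h$ positions. For $1\le j<\Lambda$, block $B_j$ consists of the next $2^{j-1}h$.

**Prediction.** Suppose $v$ is known on the $t=2^{j-1}h$ positions preceding $B_j$. Let $z_s$ be the pattern that reveals $v$ on $\sigma(1),\dots,\sigma(s)$. Let $q_s(i,a)$ be the conditional probability, under $\pi$ and given $z_s$, that position $i$ holds bit $a$. If $\pi(z_s)=0$, set it to $1/2$. The predictor for $B_j$ is
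$$q(i,a)=\frac{1-\gamma}{t}\sum_{s=0}^{t-1}q_s(i,a)+\frac\gamma2,\qquad\gamma=\frac h{2t}=2^{-j}.$$
For $B_0$ we use $q(i,a)=1/2$. Since $t\le\ell/2$, all the predictors together need at most $\ell^2$ queries.

**Cost.** Assigning bit $a$ to position $i$ *costs* $\log(1/q(i,a))\in[0,\Lambda]$. The cost of a set of positions means the total cost of the true bits of $v$ there.

On any set of positions, the numbers $2^{-\text{cost}}$ sum to one over all assignments. So at most $2^b$ assignments cost at most $b$. Depth-first search lists them in time $2^b\,\mathrm{poly}(\ell)$, by pruning any partial assignment whose cheapest completion costs more than $b$.

**Parameters.** Put
$$\kappa=c+1,\qquad x=8\kappa\Lambda b,\qquad g=2\kappa\Lambda,\qquad K=16H+9x,\qquad K_r=\max\{K/2^r,x\}.$$

> **Algorithm 1: Fingerprinting Framework**
>
> *Construction.* For each block and each round $r=0,\dots,\lceil\log(K/x)\rceil+g$:
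>
> 1. Assign the block's positions independently and uniformly to $k_r=\lceil8K_r/b\rceil$ groups.
> 2. For each group, apply a fresh uniformly random $\mathbb F_2$-linear map with $(\kappa+1)b$ output bits to the bits of $v$ in that group. Append the result to $\phi(v)$.
>
> *Decoding.* For each block in order:
>
> 1. Compute its predictor and mark all its positions *open*.
> 2. For each round and each group, list the assignments of cost at most $b$ to the group's open positions. If one of them, together with the known bits, matches the group's hash, accept it and close those positions.
> 3. Report failure if a position is still open.

Each block contributes $O(\sum_rK_r)=O(K+gx)=O(H+\Lambda^2b)$ bits, as claimed.

### 3.2 Utility Analysis

**Lemma 3.3.** Fix $\pi$, $v$, a block index $j$ and any $x>0$. With probability at least $1-2e^{-x/\Lambda}$ over $\sigma$, block $B_j$ costs at most $8(H_\pi(v)+h)+9x$.

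*Proof.* Block $B_0$ costs $h$, so assume $j\ge1$ and $\pi(v)>0$. Define
$$e_s(i)=-\log\big((1-\gamma)q_s(i,v_i)+\gamma/2\big)\in[0,\Lambda].$$
The chain rule gives $\prod_{s<t}q_s(\sigma(s+1),v_{\sigma(s+1)})=\pi(z_t)\ge\pi(v)$. Since $-\log(1-\gamma)\le2\gamma$,
$$\sum_{s<t}e_s(\sigma(s+1))\le H_\pi(v)+h.\tag{1}$$

Let $\mu_s$ be the average of $e_s(i)$ over the $\ell-s$ positions not revealed by $z_s$. This is the conditional mean of $e_s(\sigma(s+1))$ given $\sigma(1),\dots,\sigma(s)$. Because $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\frac1\Lambda\sum_{s<t}\big(\tfrac12\mu_s-e_s(\sigma(s+1))\big)\Big)\le1.$$
By Markov's inequality and (1), except with probability $e^{-x/\Lambda}$,
$$\sum_{s<t}\mu_s\le2(H_\pi(v)+h+x).\tag{2}$$

Fix $\sigma(1),\dots,\sigma(t)$ satisfying (2). By convexity, position $i$ costs at most $t^{-1}\sum_se_s(i)$. The remaining $\ell-t\ge\ell/2$ positions therefore cost at most $(\ell/t)\sum_s\mu_s$ in total. Block $B_j$ is a uniform $t$-subset of them, so its expected cost is at most $2\sum_s\mu_s\le4(H_\pi(v)+h+x)$. Fact 2.3 finishes the proof. ∎

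*Proof of Theorem 3.1.* Distinct strings differ within some group, whose hash separates them except with probability $2^{-(\kappa+1)b}$. This proves item 3.

Until the first wrong acceptance, a group's list is independent of its hash function. So the group causes the first wrong acceptance with probability at most $2^b\cdot2^{-(\kappa+1)b}=2^{-\kappa b}$. There are $O(\ell\log(2\ell))\subseteq O(2^b)$ nonempty groups, which proves item 1.

For item 2, it now suffices to analyze the process in which a group closes exactly when its open positions cost at most $b$. We say that the other groups *overflow*. By Lemma 3.3, a block costs at most $K$ except with probability $2e^{-\kappa b}$.

*The open cost halves.* Suppose the open positions cost at most $K_r$ at the start of round $r$. At most $K_r/b\le k_r/8$ groups can overflow. A fixed set of at most $k_r/8$ groups has expected open cost at most $K_r/8$. By Fact 2.3 and a union bound over such sets, the open cost after the round exceeds $K_r/2$ with probability at most
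$$2^{k_r}e^{-K_r/(4\Lambda)}\le e^{-K_r/(8\Lambda)}\le e^{-\kappa b}.$$
Here we used $k_r\le16K_r/b$ and $b\ge128\Lambda$. Since $K_{r+1}\ge K_r/2$, the supposition carries over to the next round.

*Every position closes.* Under the same supposition, fix an open position. The other open positions in its group have expected cost at most $b/8$. By Fact 2.3, the group overflows with probability at most $e^{-(3b/4-\Lambda)/\Lambda}\le e^{-b/(2\Lambda)}$. The position thus survives $g$ such rounds with probability at most $e^{-\kappa b}$.

A union bound over blocks, rounds and positions proves item 2. ∎

### 3.3 Comparison With Previous Approaches

The sketching framework of Wu and Wirth hashes the domain so as to answer queries about a given string. Here the hash must also be inverted, for every model. A plain random hash of $H+O(\log n)$ bits identifies the string, but gives the decoder no way to find it.

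The averaged predictor is the progressive mixture rule from density estimation (Barron, 1987; Yang, 2000). Anari, Gao and Rubinstein (2024) combine a random order with the same type of oracle for parallel sampling. Recovering a string level by level from hashes is a technique from document exchange (Irmak, Mihaylov and Suel, 2005).

## 4 Succinct Histogram

PriorHeavy fixes $H$ before the reports are collected. Running it for every power of two would split the users and lose another factor of $\sqrt{\log\ell}$. We avoid this loss with a prefix search whose step length is chosen by the server, separately for each string.

**Theorem 4.1 (Algorithm SweepHeavy).** Let $L=\log(2\ell)$, and suppose $\log n\ge32L^2$. There is a model-oblivious $\varepsilon$-LDP protocol with the following guarantee for every model and dataset. With probability $1-n^{-c}$, it lists $O(\sqrt n)$ strings, with estimates accurate to $O(\sqrt{n\log n}/\varepsilon)$, including every $v$ with
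$$f[v]\ge\frac C\varepsilon\sqrt{nL\big(H_\pi(v)+L^2\log n\big)}.\tag{3}$$
Its resource bounds are those of Corollary 3.2.

By Theorem 5.2, this one protocol has the optimal threshold, up to constants, at every description length between $CL^2\log n$ and $\ell^{0.99}$.

### 4.1 SweepHeavy

Use the blocks and predictors of Section 3.1 with $h=1$, so that $\Lambda=L$. Put $b=\frac12\log n\ge16L^2$, $\kappa=2c+6$ and $g=2\kappa L$. Let $G$ be the power of two in $[L^2,2L^2)$. Let $R$ be a sufficiently large multiple of $\lceil\log n\rceil$, and then let $C_1$ be a sufficiently large constant.

**Tags.** A pairwise independent hash function gives each string a tag in $[n^{c+3}]$.

**Chains.** A chain is a sequence of positions. A block of size $T$ has two kinds:

- $\min\{G,T\}$ *short chains*, obtained by cutting a fresh random ordering of the block into equal pieces;
- $g$ *long chains*, each an independent random ordering of the whole block.

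A chain of length $T'$ has $3T'$ *slots*. The *key* of a string in slot $t$ consists of its tag and its first $\min\{t,T'\}$ bits along the chain.

**Reports.** Users are assigned roles independently, by public randomness. With probability $1/2$, a user submits their tag to HadaHeavy. Otherwise the user is assigned a uniform block, a uniform kind of chain, a uniform slot among the block's chains of that kind, and a uniform repetition in $[R]$. The user hashes their key to $[\lceil\sqrt n\rceil]$ and reports it through HRR.

Each (chain, repetition) pair has its own pairwise independent hash function. Each (slot, repetition) pair has its own copy of HRR.

**Budgets.** The server doubles the estimates from HadaHeavy. For a tag with resulting estimate $\hat f$, it sets
$$K=\frac{\varepsilon^2\hat f^2}{C_1nL},\qquad K'=\frac{5\kappa K}{L}.$$
It keeps the tag if $\hat f>0$ and $K\ge L^2\log n$.

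**Sweeping a chain with step $u$.** For $i=0,u,2u,\dots$ below the chain length, the first $i$ bits are known, and the server does the following.

1. Take the next $2u$ positions, or all that remain. Call them a *window*. List the assignments of cost at most $b$ to the window's open positions.
2. Each assignment determines keys for slots $i+u+1,\dots,i+2u$. Let $w$ be the probability that a user is assigned to one of these slots. In each repetition, add the HRR estimates of the hashed keys and multiply by $R/w$. The assignment *passes* if the median over repetitions is at least $\hat f/2$.
3. If an assignment passes, accept its bits on the window's first $u$ positions and close them. Otherwise abandon the chain.

**Search.** For each kept tag, process the blocks in order. In a block of size $T$, first sweep the short chains with step $u$, then the long chains with step $u'$, where
$$u=\max\{1,\lfloor Tb/(16K)\rfloor\},\qquad u'=\max\{1,\lfloor Tb/(16K')\rfloor\}.$$
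Drop the tag if a position remains open. If all blocks close, output the string with estimate $\hat f$.

Since $K>Gb$ and $K'\ge b$, no step exceeds the length of its chain. Hence all the slots used exist.

### 4.2 Analysis

Each user runs one $\varepsilon$-LDP randomizer, chosen independently of their string. There are $\tilde O(1)$ HRR tables of size $O(\sqrt n)$. Each of the $O(\sqrt n)$ kept tags causes $\tilde O(1)$ steps, and each step tests at most $2^b=\sqrt n$ assignments. This proves the privacy and resource claims.

**Lemma 4.2.** With probability $1-O(n^{-c-1})$, the following statements hold.

1. Each kept tag belongs to exactly one held string $v$, and $|\hat f-f[v]|\in O(\sqrt{n\log n}/\varepsilon)$. The tag of every string satisfying (3) is kept.
2. No sweep accepts a wrong bit.
3. The true assignment passes whenever it is listed.

*Proof.* The held strings have distinct tags except with probability $n^{-c-1}$. Fact 2.2 and Hoeffding's inequality then give item 1, when $C_1$ is large and $C$ is large relative to it. In particular, a kept tag has frequency $f=f[v]\ge200\sqrt n$, and $0.9f\le\hat f\le1.1f$.

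The hypothesis gives $\ell=n^{o(1)}$, so each (slot, repetition) pair is assigned with probability $n^{-o(1)}$. By Chernoff bounds, with probability $1-n^{-c-1}$ every such pair receives:

- at most twice its expected number of users;
- within a factor $1\pm1/20$ of its expected number of holders of each string of frequency at least $\sqrt n$.

Fix such an assignment of roles, the tags, all orderings, and the output of HadaHeavy.

Consider one chain, and also fix the tables of all chains processed before it. As long as no wrong bit has been accepted, the tests made on this chain belong to a fixed family. That family is independent of this chain's hash functions and HRR noise.

For the true assignment, the scaled number of users holding the tested keys is within $f/20$ of $f$ in every repetition. For an assignment with a wrong bit among those it would close, that number is zero: only holders of $v$ have the right tag, and every tested key contains the wrong bit.

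Hash collisions add a nonnegative amount with mean at most $2\sqrt n$. To bound the HRR noise, note that $u\ge Tb/(32K)$ and $u'\ge Tb/(32K')$. Thus
$$w\ge\frac b{384LK}\quad\text{on short chains},\qquad w\ge\frac b{384LgK'}\quad\text{on long chains}.$$
Both are $\Omega(b/(LK))$, since $gK'=10\kappa^2K$. By Fact 2.1, the scaled noise has variance
$$O\Big(\frac{nR}{w\varepsilon^2}\Big)=O\Big(\frac{nLK}{\varepsilon^2}\Big)=O\Big(\frac{f^2}{C_1}\Big).$$

By the Markov and Chebyshev inequalities, with probability at least $0.8$ the collisions and the noise are each at most $f/10$ in magnitude. The repetition then gives at least $3f/4$ for the true assignment, and at most $f/4$ for a wrong one. Repetitions are independent, so the median errs with probability $e^{-\Omega(R)}$. The families contain at most $n^2$ tests in total, and a union bound finishes the proof. ∎

*Proof of Theorem 4.1.* Fix $v$ satisfying (3), and condition on its estimate $\hat f$, which is independent of the orderings. When this estimate is accurate and $C$ is large, $K\ge8(H_\pi(v)+1)+9\kappa Lb$. By Lemma 3.3, a given block costs at most $K$ except with probability $2e^{-\kappa b}$. Fix $\sigma$ and such a block.

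Call a short chain *bad* if one of its windows costs more than $b$. By Lemma 4.2, every other short chain closes completely. If $T<G$, the short chains have length one and none is bad, so assume $T\ge G$.

*Few short chains are bad.* Each window has expected cost at most $\max\{2L,b/8\}=b/8$. If $g$ chains are bad, some $g$ disjoint windows cost more than $gb$ in total. The union of any fixed $g$ disjoint windows is a uniform subset of the block. By Fact 2.3, this event has probability at most
$$\ell^ge^{-3gb/(4L)}\le e^{-gb/(2L)}=e^{-\kappa b}.$$

*The bad chains are cheap.* A fixed set of at most $g$ short chains has expected cost at most $gK/G\le2\kappa K/L$. There are at most $(2\ell)^g\le e^{\kappa b}$ such sets. By Fact 2.3, except with probability $e^{-\kappa b}$, all of them cost at most
$$4\kappa K/L+2\kappa Lb\le K'.$$

*Some long chain finishes the block.* Count only the costs of positions in bad chains, since all other positions are closed. A window of a long chain then has expected cost at most $b/8$. So a long chain has a window of cost greater than $b$ with probability at most $\ell e^{-3b/(4L)}\le e^{-b/(2L)}$. This happens in all $g$ long chains with probability at most $e^{-\kappa b}$. Otherwise one of them closes the whole block.

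Finally, $e^{-\kappa b}\le n^{-c-3}$. A union bound over $L$ blocks and at most $n$ strings, together with Lemma 4.2, proves the theorem. ∎

### 4.3 Comparison With Previous Approaches

HadaHeavy extends each surviving prefix by all $\sqrt n$ values of its next $\frac12\log n$ bits. SweepHeavy keeps the same number of extensions, but spends them on the likeliest assignments to a window that may be far longer. Its steps grow with the block size, and the server pools neighboring slots to test them. Guiding a tree search by a source model at the decoder is an old idea in sequential decoding (Hellman, 1975). The random orderings are what give a guarantee for every individual string.

## 5 Lower Bounds

We need only a weak form of success. For an integer $H\le\ell$ and $\lambda\ge1$, an *$(H,\lambda,Q)$-finder* is a model-oblivious $\varepsilon$-LDP protocol that makes at most $Q$ queries and lists at most $Q$ strings. For every model and dataset, it must list each $v$ with $H_\pi(v)\le H$ and $f[v]\ge\lambda$ with probability at least $1/2$. Query answers are exact, and computation is unrestricted. Below, $C$ is a sufficiently large absolute constant.

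**Theorem 5.1.** If $H\ge C\log(2Q)$, every $(H,\lambda,Q)$-finder that uses only prefix queries has
$$\lambda\in\Omega\big(\min\{n,\ \sqrt{n\ell}/\varepsilon\}\big).$$

**Theorem 5.2.** If $H\ge C\log(2Q\ell)$, every $(H,\lambda,Q)$-finder that uses masked queries has
$$\lambda\in\Omega\big(\min\{n,\ \sqrt{nH\log(2\ell/H)}/\varepsilon\}\big).$$

The same reports must serve many models. We show that different models force the reports to carry information about disjoint parts of the string.

### 5.1 The Information in the Reports

We may assume $\alpha=8\lambda/n\le1$. Draw $X$ uniformly from $\mathcal D$. Each user independently holds $X$ with probability $\alpha$, and the all-zero string otherwise. A Chernoff bound gives $f[X]\ge\lambda$ with probability at least $0.95$. So the finder lists $X$ with probability at least $0.45$ whenever the model satisfies $H_\pi(X)\le H$ and is, given $X$, independent of the dataset and the protocol's coins.

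Let $Y$ consist of the reports and the public randomness. Given $X$ and the public randomness, a report's likelihood ratio against that of a user holding zero lies within $1\pm\alpha(e^\varepsilon-1)$. Bounding relative entropy by $\chi^2$ divergence and summing over users gives
$$I(X;Y)\in O\big(n\alpha^2(e^\varepsilon-1)^2\big)=O(\varepsilon^2\lambda^2/n).\tag{4}$$

We also use a standard consequence of data processing. If an event has probability at least $p$ under $P$, and at most $p'\le1$ under $P'$, then
$$D_{\mathrm{KL}}(P\|P')\ge p\log(1/p')-1.\tag{5}$$

### 5.2 Prefix Queries

*Proof of Theorem 5.1.* Cut $X$ into $\lfloor\ell/H\rfloor$ segments $X_1,X_2,\dots$ of length $H$, followed by a remainder. Fix $j$. Let $\pi'$ be uniform on the $2^H$ strings consisting of $X_{<j}$, an arbitrary segment, and then zeros. Obtain $\pi$ by replacing the string whose $j$th segment is $X_j$ with $X$. Then $H_\pi(X)=H$.

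The two models agree on every prefix query that does not begin with $X_{\le j}$. The server's two runs coincide until it makes such a query. Therefore, with probability at least $0.45$, its run on $\pi'$ queries or outputs something beginning with $X_{\le j}$.

That run is determined by $Y$, $X_{<j}$ and the server's coins. It yields at most $2Q$ guesses for $X_j$. An independent uniform segment would be among them with probability at most $2Q/2^H$. By (5), $I(X_j;Y\mid X_{<j})\in\Omega(H)$. Summing over $j$ gives $I(X;Y)\in\Omega(\ell)$, and (4) finishes the proof. ∎

### 5.3 Masked Queries

*Proof of Theorem 5.2.* Let $S_0=[\ell]$, and form $S_{j+1}$ by keeping each element of $S_j$ independently with probability $1/3$. The sequence $\mathcal S$ of these sets is independent of $(X,Y)$. Put $D_j=S_j\setminus S_{j+1}$. For $0\le j\le\log_3(\ell/H)$, we prove
$$I\big(X_{D_j};Y\mid\mathcal S,X_{[\ell]\setminus S_j}\big)\in\Omega(H).\tag{6}$$
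Since $[\ell]\setminus S_j=D_0\cup\dots\cup D_{j-1}$, the chain rule then gives $I(X;Y)\in\Omega(H\log(2\ell/H))$. The theorem follows from (4).

Fix $j$, and write $S=S_j$, $S'=S_{j+1}$ and $D=D_j$. Put
$$A=2^{\lfloor H/32\rfloor},\qquad\delta=A^{-8},\qquad N=A^{11},\qquad\theta=A^{-20}.$$
The hypothesis makes $A$ large, with $A\ge\max\{2Q+1,\ell\}$. Identify $\{0,1\}^S$ with the set of strings that agree with $X$ outside $S$. On this cube, each query is either the zero function or the indicator of a subcube.

**Step 1: the model.** Let $\mathcal F$ consist of all real linear combinations of at most $A$ subcube indicators. On $p$ points, the sets $\{|F|>\delta\}$ with $F\in\mathcal F$ induce at most $3^{\ell A}(p+1)^{2A}$ patterns. Indeed, once the subcubes are chosen, each set is a union of two halfspaces in dimension $A$. The VC dimension is therefore $O(A^2)$. By Fact 2.4 there are points $a_1,\dots,a_N\in\{0,1\}^S$, depending only on $S$, such that for every $F\in\mathcal F$,
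$$\max_i|F(a_i)|\le\delta\quad\Longrightarrow\quad\Pr_{y\text{ uniform}}[|F(y)|>\delta]\le\delta.\tag{7}$$

Give these points independent Gaussian weights $w_i$ with mean $1$ and variance $N^{-2}$. In the *planted run*, a query $F$ receives the answer $\sum_iw_iF(a_i)+\theta F(X)$. In the *null run*, the last term is omitted. The server first learns the total mass and divides later answers by it. We also treat its outputs as final queries. Each run thus has at most $A$ queries; on invalid answers the server may behave arbitrarily within this limit.

All weights lie in $[0,2]$ except with probability $1/N$. In that case the planted run uses a valid model with $\pi(X)\ge\theta/(3N)\ge2^{-H}$.

**Step 2: the null run singles out $X$.** Write $\|F\|_a^2=\sum_iF(a_i)^2$. Say that a linear space of functions *exposes* $X$ if it contains an $F$ with $F(X)=1$ and $\|F\|_a<\delta$.

We have $|S|\ge H/2$ except with probability $e^{-H/8}$. In that case $X$ is one of the $a_i$ with probability at most $N2^{-H/2}\le A^{-5}$. If it is not, and the server outputs $X$, then the indicator of $X$ shows that the span of the queries exposes $X$.

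To compare the runs, fix $X$, $Y$, $S$ and the server's coins. Stop each run just before answering the first query that makes the span expose $X$. Until then,
$$\delta|F(X)|\le\|F\|_a\quad\text{for every $F$ in the span.}\tag{8}$$

Apply Gram–Schmidt to the answered queries, using the inner product of $\|\cdot\|_a$. A residual of norm zero vanishes at $X$ by (8), so that query's answer is the same function of the earlier answers in both runs. The other queries give orthonormal functions $F_1,F_2,\dots$.

Given the past, the answer to $F_k$ is Gaussian with variance $N^{-2}$, and its mean differs by $\theta F_k(X)$ between the runs. Applying (8) to $\sum_kF_k(X)F_k$ gives $\sum_kF_k(X)^2\le\delta^{-2}$. By the chain rule, the stopped runs have relative entropy at most
$$\frac{\theta^2N^2}{2\delta^2}=\frac1{2A^2}\ \text{nats}.$$
By Pinsker's inequality, the span $V$ of all queries in the null run exposes $X$ with probability at least $0.4$.

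**Step 3: the positions in $D$ suffice.** Condition on $X$, $Y$, $S$ and a null run that exposes $X$, and fix a witness $F\in V$. The partition of $S$ into $S'$ and $D$ is still random. Draw $y$ uniformly from $\{0,1\}^D$, and let $F_y$ be the function on $\{0,1\}^{S'}$ obtained by fixing $y$.

By (7) and Markov's inequality, except with probability $\sqrt\delta$, we have $|F_y|\le\delta$ outside a $\sqrt\delta$ fraction of its domain.

A subcube indicator with $r$ constraints either vanishes after this restriction, or has $2^{r'}$ nonzero Fourier coefficients, where $r'$ counts its constraints in $S'$. The expected number is
$$\big(\tfrac13\cdot2+\tfrac23\cdot\tfrac12\big)^r=1.$$
So, except with probability $2A\sqrt\delta$, the function $F_y$ has $s\le1/(2\sqrt\delta)$ nonzero coefficients.

When both events hold, Cauchy–Schwarz and Parseval give
$$\|F_y\|_\infty^2\le s\,\mathbb E[F_y^2]\le s\delta^2+\tfrac12\|F_y\|_\infty^2,$$
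where the expectation is over the domain of $F_y$. Hence $\|F_y\|_\infty^2\le\delta^{3/2}$, except with probability $3A^{-3}$.

Let $V'$ be the space of functions on $\{0,1\}^D$ spanned by the queried subcubes with their constraints in $S'$ deleted. It has dimension at most $A$. It can be computed from $Y$, $\mathcal S$, $X_{[\ell]\setminus S}$ and independent coins. It contains $F'=F(\cdot,X_{S'})$, which satisfies $F'(X_D)=1$.

Draw independent uniform $y^1,\dots,y^M\in\{0,1\}^D$, with $M=A^2$. Let $\mathcal E$ be the event
$$\text{some }F'\in V'\text{ has }F'(X_D)=1\text{ and }\sum_{i=1}^MF'(y^i)^2\le1.$$
A union bound over the $y^i$ gives $\Pr[\mathcal E]\ge0.4-3/A\ge1/3$.

**Step 4: this requires information.** Replace $X_D$ by an independent uniform $y^0$, keeping $V'$ unchanged. Evaluating $V'$ at $y^0,\dots,y^M$ gives a subspace of $\mathbb R^{M+1}$ of dimension at most $A$. The event $\mathcal E$ forces the zeroth diagonal entry of its orthogonal projector to be at least $1/2$.

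The diagonal entries are nonnegative and exchangeable, and they sum to at most $A$. So $\mathcal E$ now has probability at most $2A/(M+1)\le2/A$.

The relative entropy between the joint laws before and after this replacement is the left side of (6). By (5), it is at least $\frac13\log(A/2)-1\in\Omega(H)$. ∎

### 5.4 Comparison With Previous Approaches

Inequality (4) is the usual information contraction for local privacy (Duchi, Jordan and Wainwright, 2013; Bassily and Smith, 2015). Applied to a single model, it gives only $\Omega(\sqrt{nH}/\varepsilon)$. Our chain-rule arguments follow the pattern of augmented indexing, and geometrically shrinking random sets appear in the sampler lower bound of Jowhari, Sağlam and Tardos (2011). The additional difficulty here is that exact answers can be combined with arbitrarily large coefficients. Steps 1–4 control all such combinations.

## 6 Related Work

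**Private heavy hitters.** Bassily and Smith (2015) gave the first efficient locally private protocol with optimal dependence on $n$, $d$ and $\varepsilon$. Bassily et al. (2017) brought the server time down to near-linear, and Bun, Nelson and Stemmer (2019) settled the dependence on $\beta$. Fanti, Pihur and Erlingsson (2016) and Wang, Li and Jha (2021) assemble frequent strings from substrings or prefixes. Chadha et al. (2023) tune interactive prefix trees and encode the strings on the users' devices. To our knowledge, no earlier guarantee for an efficient locally private protocol depends on an arbitrary model held only by the server.

**Compression with knowledge at the decoder.** That a sender need not share the receiver's knowledge goes back to Slepian and Wolf (1973). Juba et al. (2011) study senders and receivers with different priors. Bauwens and Zimand (2023) give efficient compressors for arbitrary decompressors, without bounding the decoding time. Theorem 3.1 and Section 5 address the decoder's side of this problem, when its prior is available through queries.
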